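# Free triangulations in concave extended linear modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk bounds for splines with freely varying knots usually charge $\log n$ per knot, where $n$ is the sample size. We study splines of any fixed degree and smoothness on conforming triangulations of a convex polytope in any fixed dimension, with both the vertices and the connectivity chosen from the data. For uniformly bounded fits, and under two standard conditions on the likelihood, the charge for a simplex is only one plus the logarithm of its affine distortion relative to its neighbors. In particular, maximum likelihood over all triangulations with at most $N$ simplices and bounded distortion has risk at most a multiple of the best squared approximation error plus $N/n$. The simplices may be arbitrarily small and thin. On the cube, for $N$ and $\kappa$ above fixed constants and $\kappa\le n/N$, the minimax risk for continuous splines of positive degree with distortion at most $\kappa$ has order $N(\log\kappa)/n$. One penalized estimate attains, without logarithmic loss, the optimal rates for bounded Sobolev functions and for planar boundary fragments with edge smoothness between one and two, within the smoothness range allowed by the degree. We also find the exact polynomial loss of free knot tensor products on inhomogeneous Sobolev classes.

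*MSC:* primary 62G08; secondary 62G07, 41A15

*Keywords:* Anisotropic meshes; Bracketing entropy; Free knot splines; Maximum likelihood; Oracle inequality; Triograms

## 1. Introduction

Regression, density estimation and hazard estimation can be treated together by maximizing a concave log-likelihood over a space of splines (Stone et al., 1997). If the space has dimension $N$ and is fixed in advance, the squared error is bounded by a squared approximation error plus a term of order $N/n$ (Huang, 2001).

Stone and Huang (2002) let the likelihood choose the knots of a tensor product spline. They showed that the fit competes with the best knots in their collection, provided that $N/n$ is enlarged to $N(\log n)/n$. They left open whether the logarithm is needed, and did not quantify how much free knots reduce the approximation error.

In several variables a knot of a tensor product cuts across the whole domain, which limits the gain (Theorem 2.4). The local counterpart of a free knot is a free vertex of a triangulation, as in the triogram models of Hansen et al. (1998). The bounds known to us for such geometrically adaptive fits again contain logarithms. Examples are Donoho (1999) for wedgelets and Demaret et al. (2013) for Delaunay triangulations. The closest is Pyeon et al. (2026), whose posterior competes, up to a logarithmic factor, with bounded splines on triangulations that satisfy minimum angle and edge length conditions. For unrestricted univariate knots a logarithm is unavoidable once there are enough knots (Shen et al., 2020). It can be avoided with suitably structured dyadic families (Birgé and Massart, 2000; Cohen et al., 2001), but there the geometry cannot move.

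This paper treats all conforming triangulations at once. To each simplex $K$ of a triangulation $T$ we attach an affine invariant number $\kappa_K\ge1$, which measures how much $K$ differs from the simplices that touch it. Set

$$D(T)=\sum_{K\in T}(1+\log\kappa_K).$$

Theorem 2.1 shows that a penalty proportional to $D(T)/n$ gives

$$E\|\hat\eta-\eta\|^2\lesssim\inf_T\Big\{\text{squared approximation error on }T+\frac{D(T)}n\Big\}.$$

Thus, under a minimum angle condition, searching the continuum of vertex positions and all connectivities costs only a constant factor. The same is true for highly anisotropic meshes whose shape changes gradually. Theorem 2.2 shows that the dependence on $\log\kappa$ is sharp, and Theorem 2.3 gives adaptive rates.

Rounding the vertices to a fine grid costs $\log n$ per vertex. The usual argument for regular parametric models does not help, because a vertex is unidentified when the surrounding polynomials agree, and it can slide along a crease without changing the spline. We therefore round the *hyperplanes of the facets*, each to a precision determined by the difference of the two polynomials that meet there. This gives a local entropy bound that is uniform over all centers and radii (Theorem 3.1).

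The passage from local entropy to risk follows Le Cam (1973), Birgé (1983) and Barron et al. (1999). Affine comparability of neighboring cells appears in approximation theory in Karaivanov and Petrushev (2003) and Mirebeau (2011), and splines on nonnested planar partitions are studied by Lind and Petrushev (2015). In one variable, Jupp (1978) used log ratios of adjacent spacings as parameters, and Lindstrom (1999) penalized uneven spacings.

Unlike Stone and Huang, we maximize over splines with a prescribed uniform bound. On the other hand, we place no restriction on the number or size of the cells, and only one mesh in the collection need approximate the target well. Computation of the maximizer is not addressed.

Section 2 states the results and derives the oracle inequality from the entropy bound of Section 3. Section 4 checks the conditions on the likelihood, and Section 5 proves the lower bound and the rates. The geometric lemmas are proved in the Appendix.

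We write $|A|$ for the volume of $A$, $\|\cdot\|$ for the $L_2$ norm with respect to Lebesgue measure, and $E_n$ for a sample average. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that this holds in both directions. Constants $c,C$ may change between occurrences, but never depend on $n$ or on the triangulation. Probabilities and expectations are outer ones where necessary.

## 2. Main results

### 2.1. Basic setup and statement of main results

Let $\mathcal U\subset\mathbb R^d$ be a convex polytope of volume one. A *triangulation* is a finite collection of closed $d$-simplices with union $\mathcal U$, any two of which are disjoint or meet in a common face.

Fix a degree $m\ge0$. Let $\mathbb S(T)$ consist of the Borel functions that agree with a polynomial of total degree at most $m$ on the interior of each $K\in T$. At any other point the value must be that of one of the adjacent polynomials.

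For an affine function $a$ put $\|a\|_K=\max_K|a|$. For simplices $K,L$, let $\varrho(K,L)$ be the least $R$ such that

$$R^{-1}\|a\|_K\le\|a\|_L\le R\|a\|_K\quad\text{for all affine }a.$$

The *distortion* of $T$ at $K$ is

$$\kappa_K=\max\{\varrho(K,L):L\in T,\ L\cap K\ne\emptyset\},$$

and $D(T)$ is as in Section 1. By Cramer's rule,

$$\varrho(K,L)\lesssim\frac{|P|}{\min(|K|,|L|)}\quad\text{if $K$ and $L$ lie in a parallelepiped }P.\tag{2.1}$$

When $d=1$, bounded distortion means a bounded ratio of adjacent spacings. When $d\ge2$, it follows from a bound on the ratio of diameter to inradius, since touching simplices then have comparable diameters. Section 5.2 gives meshes of bounded distortion with arbitrarily thin triangles.

Let $W_1,\dots,W_n$ be independent copies of $W$, and let $\mathbb H$ be a linear space of bounded Borel functions on $\mathcal U$. Given a log-likelihood $l(h,W)$, put $\ell(h)=E_nl(h,W)$ and $\Lambda(h)=El(h,W)$. Fix $B>0$ and set $\mathbb H_B=\{h\in\mathbb H:\|h\|_\infty\le B\}$. The target $\eta$ is assumed to lie in $\mathbb H_B$. Write $\Delta(h)=\Lambda(\eta)-\Lambda(h)$.

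**Condition 2.1.** There are positive constants $M_1,M_2$ such that $M_1\|h-\eta\|^2\le\Delta(h)\le M_2\|h-\eta\|^2$ for $h\in\mathbb H_B$.

**Condition 2.2.** There are finite measures $\mu_W$ on $\mathcal U$ and a constant $M_3$ such that

$$|l(h,W)-l(h',W)|\le\mu_W(|h-h'|),\qquad h,h'\in\mathbb H_B,$$

and $E[\mu_W(v)^j]\le j!M_3^j\|v\|^2$ for integers $j\ge2$ and Borel functions $0\le v\le2B$. Here $\mu_W(v)=\int v\,d\mu_W$.

Let $\Gamma$ be any nonempty collection of triangulations. For $T\in\Gamma$ let $\mathbb G_T\subset\mathbb S(T)\cap\mathbb H$ be a linear space, for example the splines of a given smoothness. Put

$$\rho(T)=\inf\{\|g-\eta\|:g\in\mathbb G_T\cap\mathbb H_B\}.$$

Let $(\hat T,\hat\eta)$ maximize $\ell(g)-\operatorname{pen}(T)$, to within $1/n$, over $T\in\Gamma$ and $g\in\mathbb G_T\cap\mathbb H_B$.

**Theorem 2.1** (Mesh selection). *Suppose Conditions 2.1 and 2.2 hold. There are constants $A_0,C$, depending only on $d,m,\mathcal U,B,M_1,M_2,M_3$, such that if $\operatorname{pen}(T)\ge A_0D(T)/n$ on $\Gamma$, then*

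$$E\|\hat\eta-\eta\|^2\le C\inf_{T\in\Gamma}\{\rho^2(T)+\operatorname{pen}(T)\},\qquad n\ge1.$$

*In particular, suppose every $T\in\Gamma$ has at most $N$ simplices and distortions at most $\kappa$. Then the unpenalized maximum likelihood estimate satisfies*

$$E\|\hat\eta-\eta\|^2\lesssim\inf_{T\in\Gamma}\rho^2(T)+(1+\log\kappa)\frac Nn.\tag{2.2}$$

A rectangular grid can be triangulated by cutting each box into $d!$ simplices in the standard way. So (2.2) also removes the logarithm for tensor product splines whose distinct knots have a bounded ratio of adjacent spacings. For order three or more, Stone and Huang also allow distinct knots to be arbitrarily close. Our bound charges such knots through $\kappa_K$, and we do not claim the rate $N/n$ for them.

In the next three theorems, $\mathcal U=[0,1]^d$ and $m\ge1$. The space $\mathbb H$ consists either of all bounded Borel functions or of those with integral zero. Let $\mathcal F(N,\kappa)$ be the set of continuous members of $\mathbb H_B$ that lie in $\mathbb S(T)$ for some $T$ with at most $N$ simplices and distortions at most $\kappa$.

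**Theorem 2.2** (Minimax risk). *Consider density estimation as in Section 4.1, or Gaussian, logistic or Poisson regression as in Section 4.2. There are $N_0,\kappa_0$, depending only on $d$, such that*

$$\inf_{\tilde\eta}\sup_{\eta\in\mathcal F(N,\kappa)}E\|\tilde\eta-\eta\|^2\asymp\frac{N\log\kappa}n$$

*uniformly over $N\ge N_0$ and $\kappa_0\le\kappa\le n/N$. The infimum is over all estimates.*

Let $W^s_p$ denote the Sobolev space, with the Slobodeckij norm when $s$ is not an integer. In a Hölder class of integer order $s$, the derivatives of order $s-1$ are required to be Lipschitz.

**Theorem 2.3** (Adaptation). *Suppose Conditions 2.1 and 2.2 hold. Let $\Gamma$ contain all triangulations, let $\mathbb G_T$ be the continuous members of $\mathbb S(T)\cap\mathbb H$, and let $\operatorname{pen}(T)=AD(T)/n$ with fixed $A\ge A_0$. Suppose $\|\eta\|_\infty\le c_0B$, where $c_0>0$ depends only on $d,m$. Let $0<s\le m+1$.*

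*(i) If $\eta$ lies in a fixed ball of $W^s_p$, where $1\le p<\infty$ and $s>d(1/p-1/2)$, then*

$$E\|\hat\eta-\eta\|^2\lesssim n^{-2s/(2s+d)}.$$

*(ii) Let $d=2$. Suppose $\eta$ equals $\eta_1$ above, and $\eta_2$ below, the graph of $\gamma:[0,1]\to[1/4,3/4]$. If $\eta_1,\eta_2$ lie in a fixed Hölder ball of order $s$ on the square, and $\gamma$ lies in one of order $\alpha\in[1,2]$, then*

$$E\|\hat\eta-\eta\|^2\lesssim n^{-\alpha/(\alpha+1)}+n^{-s/(s+1)}.$$

These are the classical minimax rates in Gaussian regression; see Stone (1982) and Korostelev and Tsybakov (1993). Here a single estimate attains them all without knowledge of $s$, $p$ or $\alpha$.

For comparison, let $G$ be a rectangular grid with arbitrary knots and $N(G)$ cells. Let $\rho_\otimes(G)$ be the $L_2$ distance from $\eta$ to the functions that are, on each cell, polynomials of degree at most $m$ in each variable.

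**Theorem 2.4** (Tensor products). *Let $1\le p<2$ and $d/p<s\le m+1$, and put $s'=s-(d-1)(1/p-1/2)$. Then*

$$\sup_{\|\eta\|_{W^s_p}\le1}\ \inf_G\Big\{\rho_\otimes^2(G)+\frac{N(G)}n\Big\}\asymp n^{-2s'/(2s'+d)}.$$

Thus for $d\ge2$ even the ideal trade-off for free knot tensor products falls short of the rate in Theorem 2.3(i) by a power of $n$.

### 2.2. Uniformity over triangulations

We use the following consequence of Massart (2007, Theorem 6.8). Fix $b>0$, and say that $f(W)$ has *size* $\sigma$ if $E|f|^j\le\frac12j!\sigma^2b^{j-2}$ for all $j\ge2$. Suppose each member of a class has size $\sigma$. Suppose also that, for some $V\ge1$ and every $0<\xi\le1$, the class is covered by at most $(e/\xi)^V$ brackets whose widths have size $\xi\sigma$. Then, with probability at least $1-2e^{-x}$,

$$\sup_f|(E_n-E)f|\lesssim\sigma\sqrt{\frac{V+x}n}+(b+\sigma)\frac{V+x}n.\tag{2.3}$$

The cited theorem concerns countable classes. For a general class, intersect the brackets at levels $\xi=1,\frac12,\dots,2^{-j}$, where $2^{-j}\le n^{-1/2}$, and apply it to the finitely many resulting endpoints.

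Put $\nu(g)=(E_n-E)[l(g,W)-l(\eta,W)]$.

**Lemma 2.1.** *Under Conditions 2.1 and 2.2 there is a constant $A_0\ge1$ such that, for each $x>0$, with probability at least $1-2e^{-x}$,*

$$|\nu(g)|\le\tfrac12\Delta(g)+A_0\frac{D(T)+x}n$$

*for all triangulations $T$ and all $g\in\mathbb S(T)\cap\mathbb H_B$.*

**Proof.** Fix an integer $D\ge1$ and $r>0$. Consider those $g$ for which $D(T)\le D$ and $\|g-\eta\|\le r$. Since always $\|g-\eta\|\le2B$, we may apply Theorem 3.1 below with radius $\min(r,2B)$.

In each nonempty bracket $[g_-,g_+]$ choose a member $g^0$ of this class, and put $v=\min(g_+-g_-,2B)$. For any other member $g$ of the bracket, $l(g,W)$ lies between $l(g^0,W)\pm\mu_W(v)$. By Condition 2.2, (2.3) applies with $b=2M_3$, $\sigma\asymp\min(r,2B)$ and $V\asymp D$.

Put $r_0^2=(D+x)/n$. For $i\ge0$, use (2.3) with $r=2^ir_0$ and with $x+D+i$ in place of $x$. The failure probabilities, summed over $D$ and $i$, total at most $2e^{-x}$. Outside these events,

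$$|\nu(g)|\le C2^i(1+i)r_0^2\quad\text{if }D(T)\le D\text{ and }\|g-\eta\|\le2^ir_0.$$

Given $(T,g)$, take $D=\lceil D(T)\rceil$ and the least admissible $i$. If $i=0$, the result is immediate. Otherwise $\Delta(g)\ge M_14^{i-1}r_0^2$, and the result follows from $C2^i(1+i)\le\frac12M_14^{i-1}+C'$. □

### 2.3. Adaptive mesh selection

**Proof of Theorem 2.1.** Fix $T\in\Gamma$ and $g\in\mathbb G_T\cap\mathbb H_B$. The definition of the estimate gives

$$\Delta(\hat\eta)\le\Delta(g)+\nu(\hat\eta)-\nu(g)+\operatorname{pen}(T)-\operatorname{pen}(\hat T)+1/n.$$

On the event of Lemma 2.1 it follows that

$$\Delta(\hat\eta)\le3\Delta(g)+4\operatorname{pen}(T)+(4A_0x+2)/n.$$

Integrate this tail bound, and use Condition 2.1 and $\operatorname{pen}(T)\ge1/n$. For (2.2), take the constant penalty $A_0N(1+\log\kappa)/n$. □

## 3. Splines on free triangulations

Let $\Sigma_D$ be the union of the sets $\mathbb S(T)$ with $D(T)\le D$. Constants in this section and the Appendix depend only on $d,m,\mathcal U$. The splines need not have a common bound.

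**Theorem 3.1** (Local entropy). *For every $f\in L_2(\mathcal U)$, $r>0$, $D\ge1$ and $0<\xi\le1$, the set $\{g\in\Sigma_D:\|g-f\|\le r\}$ is covered by at most $(e/\xi)^{CD}$ pointwise brackets of $L_2$ width at most $\xi r$.*

The proof uses four lemmas, which are proved in the Appendix. If $b_0,\dots,b_d$ are the barycentric coordinates of $K$, put

$$d_K(x,x')=\sum_i|b_i(x)-b_i(x')|=\sup_{\|a\|_K\le1}|a(x)-a(x')|.$$

This distance comes from a norm on $\mathbb R^d$, and $d_K\le\varrho(K,L)d_L$. For $K\in T$ let

$$K^+=\{x\in\mathcal U:d_K(x,K)\le1/(2\kappa_K)\}.$$

**Lemma 3.1.** *(i) If $v$ is a vertex of $K\in T$ and $w\ne v$ is any vertex of $T$, then $d_K(v,w)\ge1/\kappa_K$.*

*(ii) If $H_K$ vanishes outside $K^+$ for each $K\in T$, then $\|\sum_KH_K\|^2\lesssim\sum_K\kappa_K^{2d+1}\|H_K\|^2$.*

For simplices $K,K'$ with matched vertices $v_i,v_i'$, set

$$\zeta(K,K')=\max_i\max\{d_K(v_i,v_i'),\,d_{K'}(v_i,v_i')\}.$$

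Fix a sufficiently small $\tau\in(0,1/4)$, depending only on $d$. Call $T'$ *close to* $T$ if a bijection $v\mapsto v'$ of their vertices induces a bijection $K\mapsto K'$ of their simplices such that:

- $\zeta(K,K')\le\tau\kappa_K^{-2}$ for every $K\in T$;
- each boundary facet of $T$ lies in the same facet of $\mathcal U$ as its image.

In that case $K'\subset K^+$.

**Lemma 3.2.** *The triangulations with $D(T)\le D$ can be divided into at most $e^{CD}$ classes, within each of which every triangulation is close to every other.*

Now let $T'$ be close to $T$. Let $g\in\mathbb S(T)$ have polynomial $q_K$ on $K$, and let $g'\in\mathbb S(T')$ have polynomial $p_K$ on $K'$. For a polynomial $P$ define

$$[P]_K=|K|^{1/2}\max\{|P(x)|:d_K(x,K)\le1\}.$$

Assign each interior facet $F=K\cap L$ to one of its two simplices, say $K$, and put $J_F=q_K-q_L$. Number the barycentric coordinates of $K$ so that $b_0$ vanishes on $F$. Use $\beta=b_0$ and $y=(b_1,\dots,b_{d-1})$ as affine coordinates, and let $Y=[-1,2]^{d-1}$, a single point when $d=1$.

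Since $\tau$ is small, the image facet $F'$ lies in a hyperplane $\beta=a_F(y)$, where $a_F$ is affine and

$$t_F:=\max_Y|a_F|\lesssim\tau\kappa_K^{-2}.$$

The cost of displacing $F$ by $t$ is measured by

$$\omega_F(t)=|K|\,t\,\max\{J_F^2:y\in Y,\ |\beta|\le t\}.$$

This function is determined by $(T,g)$. Unless $J_F$ is the zero polynomial, it is continuous and increases strictly from $0$ to $\infty$.

**Lemma 3.3.** *In this notation,*

$$\sum_K[p_K-q_K]_K^2+\sum_F\omega_F(t_F)\lesssim\|g'-g\|^2.$$

**Lemma 3.4.** *Let $T^0,T^1$ be close to $T$. For $0\le u\le1$, let $K^u$ and $F^u$ have the vertices $(1-u)v^0+uv^1$. Then, for almost every $x\in\mathcal U$,*

$$\Big|\sum_Kq_K(x)\big(1_{K^1}(x)-1_{K^0}(x)\big)\Big|\le d\sum_F|J_F(x)|\,1\Big\{x\in\bigcup_uF^u\Big\},$$

*where $F$ ranges over the interior facets of $T$.*

**Proof of Theorem 3.1.** It suffices to treat one class from Lemma 3.2. Fix a pair $(T,g)$ from that class with $\|g-f\|\le r$; if there is none, there is nothing to cover. Every other pair $(T',g')$ under consideration has $\|g'-g\|\le2r$. Let $N=\#T\le D$, and put

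$$\epsilon=r/\sqrt N,\qquad\xi_K=\xi^2\kappa_K^{-(2d+1)}.$$

Facets for which $J_F$ is the zero polynomial are ignored.

*Allocating the error.* Let $k_K$ and $k_F$ be the least positive integers with

$$[p_K-q_K]_K\le k_K\epsilon,\qquad\omega_F(t_F)\le k_F^2\epsilon^2.$$

By Lemma 3.3,

$$\sum_Kk_K^2+\sum_Fk_F^2\lesssim N.\tag{3.1}$$

There are at most $e^{CN}$ such lists of integers. Fix one, and define $\bar t_F$ by $\omega_F(\bar t_F)=k_F^2\epsilon^2$. Then $t_F\le\bar t_F$.

*Rounding.* Divide the pairs with this list into groups so that, within a group and for every $K$:

1. the polynomials $p_K$ differ by at most $\xi_Kk_K\epsilon$ in $[\,\cdot\,]_K$;
2. corresponding vertices of $K'$ differ by at most $\xi_K$ in $d_K$;
3. for each $F$ assigned to $K$, the functions $a_F$ differ by at most $\xi_K\bar t_F$ on $Y$.

Each requirement divides a ball in a normed space of bounded dimension into sets of relative diameter $\xi_K$. The number of groups is therefore at most

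$$\prod_K(C/\xi_K)^C\le(e/\xi)^{C'D}.$$

*Bracketing a group.* Fix a member $(T^0,g^0)$, and let $(T^1,g^1)$ be any other. Almost everywhere,

$$g^1-g^0=\sum_K(p_K^1-p_K^0)1_{K^1}+\sum_K(p_K^0-q_K)(1_{K^1}-1_{K^0})+\sum_Kq_K(1_{K^1}-1_{K^0}).$$

We bound each sum by functions that do not depend on $(T^1,g^1)$.

The $K$th term of the first sum is bounded in absolute value by $\xi_Kk_K\epsilon|K|^{-1/2}1_{K^+}$.

A point in exactly one of $K^0,K^1$ lies on some $\partial K^u$. So the $K$th term of the second sum is bounded by

$$k_K\epsilon|K|^{-1/2}\,1\{x\in K^+:d_K(x,\partial K^0)\le\xi_K\}.$$

Both of these bounds have squared norm at most $C\xi_Kk_K^2\epsilon^2$.

For the third sum use Lemma 3.4. Let $F$ be assigned to $K$. The affine function $\beta-a_F^0(y)$ vanishes at the vertices of $F^0$, and has absolute value at most $\xi_K\bar t_F$ at those of $F^1$. By convexity, every $F^u$ lies in

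$$Z_F=\{x\in K^+:|\beta-a_F^0(y)|\le\xi_K\bar t_F\}.$$

This holds regardless of how the vertices slide along the facet. The set $Z_F$ has volume at most $C\xi_K\bar t_F|K|$ and lies in $Y\times[-2\bar t_F,2\bar t_F]$. Doubling a side of a box increases the maximum of a polynomial of degree $m$ by at most a constant factor. Hence

$$\|J_F1_{Z_F}\|^2\lesssim\xi_K\omega_F(\bar t_F)=\xi_Kk_F^2\epsilon^2.$$

Let $H$ be the sum of all these bounds. Then $|g^1-g^0|\le H$ almost everywhere. Lemma 3.1(ii), (3.1) and the choice of $\xi_K$ give $\|H\|^2\lesssim\xi^2r^2$.

Finally, replace $g^0+H$ by its upper semicontinuous envelope, and $g^0-H$ by its lower one. This changes them only on finitely many hyperplanes. Each value $g^1(x)$ is a limit of values at nearby points outside any given null set, so the new bracket contains $g^1$ everywhere. Replacing $\xi$ by $c\xi$ completes the proof. □

## 4. Verification of technical conditions

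In each of the following contexts $\|\eta\|_\infty\le B$, and the constants depend only on the stated bounds and on the likelihood.

### 4.1. Density estimation

Let $\mathbb H$ consist of the bounded Borel functions with integral zero, and put $c(h)=\log\int e^h$. Suppose $W$ has density $e^{\eta-c(\eta)}$, and let $l(h,W)=h(W)-c(h)$. Taylor's formula gives

$$\Delta(h)=\int_0^1(1-u)\operatorname{var}_u(h-\eta)\,du,$$

where the variance is taken under the density proportional to $e^{\eta+u(h-\eta)}$. That density lies between $e^{-2B}$ and $e^{2B}$, and $h-\eta$ has integral zero. This gives Condition 2.1.

Condition 2.2 holds with $\mu_W(v)=v(W)+e^{2B}\int v$. The moment bound follows from Jensen's inequality and $v^j\le(2B)^{j-2}v^2$.

### 4.2. Generalized regression

Let $W=(X,Z)$, where $X$ has a density bounded away from zero and infinity on $\mathcal U$. Let $l(h,W)=h(X)Z-\psi(h(X))$, with $\psi''$ continuous and positive. Suppose that $E(Z\mid X)=\psi'(\eta(X))$ and that $E(e^{|Z|/M}\mid X)\le M'$ for some constants $M,M'$. Gaussian regression with unit variance, logistic regression and Poisson regression are included.

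Here

$$\Delta(h)=E\big[\{\psi(h)-\psi(\eta)-\psi'(\eta)(h-\eta)\}(X)\big],$$

which gives Condition 2.1. For Condition 2.2 take

$$\mu_W(v)=\Big(|Z|+\max_{[-B,B]}|\psi'|\Big)v(X),$$

and use $E(|Z|^j\mid X)\le j!M^jM'$.

### 4.3. Hazard regression

Let $\mathcal U=[0,1]\times\mathcal X$, and let $X$ have a density bounded away from zero and infinity on $\mathcal X$. Let $\eta(t,x)$ be the conditional log-hazard of a survival time that is censored independently given $X$. Write $Z\le1$ for the follow-up time and $\delta$ for the failure indicator, and suppose $P(Z=1\mid X)\ge c>0$. For

$$l(h,W)=\delta h(Z,X)-\int_0^Ze^{h(t,X)}dt$$

we have

$$\Delta(h)=E\int_0^Z\big[e^\eta\{e^{h-\eta}-1-(h-\eta)\}\big](t,X)\,dt\asymp\|h-\eta\|^2.$$

Condition 2.2 holds with $\mu_W(v)=\delta v(Z,X)+e^B\int_0^1v(t,X)\,dt$, because $(Z,X)$ has a bounded subdensity on $\{\delta=1\}$.

## 5. Lower bounds and rates of convergence

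### 5.1. Proof of Theorem 2.2

The upper bound follows from (2.2) and Section 4.

For the lower bound, start with the standard triangulation of a uniform grid into $k$ congruent simplices, where $k\asymp N$ and $(d+1)^2k\le N$. Define $a$ by $a^{-d}=\sqrt\kappa$. We take $\kappa_0$ large, so that in particular $a\le1/2$.

In each simplex $K$, with vertices $v_i$, choose a point $z$ whose barycentric coordinates are at least $1/(2d+2)$. Subdivide $K$ by joining $z$ to its facets. Then, for $i=0,\dots,d$ in turn, split the edge $[z,v_i]$, and every simplex containing it, at $z+a(v_i-z)$.

This leaves $\partial K$ undivided and produces $(d+1)^2$ simplices, each of volume at least $ca^d|K|$. The resulting triangulation of the cube has at most $N$ simplices. By (2.1), its distortions are at most $C\sqrt\kappa\le\kappa$.

Let $\phi_z$ be the piecewise linear hat function at $z$. Its support is $(1-a)z+aK$. Its integral does not depend on $z$, and $\|\phi_z\|^2=c_da^d/k$. In each $K$ we can choose $q$ admissible points with disjoint supports, where $q\ge ca^{-d}\ge\kappa^{1/4}\ge16$.

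For each selection $\mathbf z=(z_K)$ of one point per simplex, let $\eta_{\mathbf z}$ be $b\sum_K\phi_{z_K}$ minus its integral, where

$$b^2a^d=c_1k(\log\kappa)/n.$$

Since $\kappa\le n/N$, we have $b^2\le c_1(\log\kappa)/\sqrt\kappa$. Thus $\eta_{\mathbf z}\in\mathcal F(N,\kappa)$ when $c_1$ is small.

A Hamming ball of radius $k/2$ contains at most $2^kq^{k/2}\le q^{3k/4}$ selections. Hence there are at least $q^{k/4}\ge\kappa^{k/16}$ selections that differ pairwise in at least $k/2$ places. The corresponding functions have squared distances of order $c_1k(\log\kappa)/n$.

In the stated models $\Delta$ is the Kullback–Leibler divergence. By Condition 2.1, the divergences between the sample distributions are at most $Cc_1k\log\kappa$. For small $c_1$ and large $\kappa_0$, Fano's inequality shows that every test among these functions has maximal error probability at least $1/4$. The lower bound follows. □

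### 5.2. Proof of Theorem 2.3

We use a local approximation of the kind introduced by Clément (1975). Let $T$ have bounded distortion, and let $\Omega_K$ be the union of the simplices touching $K$. At each Lagrange node $z$ of degree $m$, choose a simplex $K_z$ containing $z$. Let $g(z)$ be the value at $z$ of the $L_2(K_z)$ projection of $\eta$ onto the polynomials of degree at most $m$.

These values define a continuous $g\in\mathbb S(T)$ with $\|g\|_\infty\le C(d,m)\|\eta\|_\infty$. The construction is linear, reproduces polynomials, and is bounded from $L_2(\Omega_K)$ to $L_2(K)$, since touching simplices have comparable volumes. Subtracting the integral of $g$, if required, at most doubles its uniform bound and does not increase the error. For suitable $c_0$, therefore,

$$\rho^2(T)\lesssim\sum_K\inf_{\deg P\le m}\int_{\Omega_K}(\eta-P)^2.\tag{5.1}$$

By Theorem 2.1, it remains to construct meshes of bounded distortion for which the right side of (5.1) and $\#T/n$ have the stated orders.

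*(i) Sobolev classes.* We adapt the subdivision of Birman and Solomyak (1967). Put $\lambda=2s+d-2d/p>0$, and let $\mu(Q)$ be the $p$th power of the $W^s_p$ seminorm of $\eta$ on $Q\cap\mathcal U$. On a box $Q\subset\mathcal U$ whose sides are comparable to $h$, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give

$$\inf_{\deg P\le m}\int_Q(\eta-P)^2\lesssim h^\lambda\mu(Q)^{2/p}.\tag{5.2}$$

Starting from $\mathcal U$, split a dyadic cube $Q$ of side $h$ whenever $h^\lambda\mu(5Q)^{2/p}>1/n$. Here $5Q$ is the concentric dilate. These dilates have bounded overlap at each level, so the number of splits is at most

$$\sum_{j\ge0}\min\{2^{jd},\,C(n2^{-j\lambda})^{p/2}\}\lesssim n^{d/(2s+d)}.$$

If $Q$ touches a dyadic cube $Q'$ of at least twice its side, then $5Q\subset5Q'$. Thus $Q'$ is split whenever $Q$ is. It follows that touching terminal cubes have side ratio at most two.

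Consider the faces of terminal cubes that contain no smaller such face of the same dimension. They form a cell complex. Triangulate them in order of increasing dimension, joining the center of each to its already triangulated boundary. Within a terminal cube of side $h$, all vertices lie in $(h/4)\mathbb Z^d$. So each cube contains boundedly many simplices, and (2.1) bounds the distortions.

If $K$ lies in the terminal cube $Q$, then $\Omega_K\subset5Q\cap\mathcal U$. By (5.2), each term of (5.1) is $O(1/n)$. This proves (i).

*(ii) Boundary fragments.* Choose powers of two $w\le h\le1/2$ with

$$w\asymp n^{-\alpha/(\alpha+1)},\qquad h\asymp n^{-1/(2s+2)}.$$

Put $y_0=0$, $y_1=w$ and $y_{k+1}=y_k+\min(y_k,h)$, stopping at $1$. Let $w_k=y_{k+1}-y_k$, with $w_k=h$ for the last index. Let $h_k$ be the largest power of two not exceeding $\min(h,cw_k^{1/\alpha})$. Both $w_{k+1}/w_k$ and $h_{k+1}/h_k$ belong to $\{1,2\}$.

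We describe the upper part of the mesh; the lower part is built in the same way from $\gamma-y_k\gamma$. Let $\gamma_k$ be the piecewise linear interpolant of $\gamma+y_k(1-\gamma)$ at the multiples of $h_k$. For small $c$, the interpolation error is at most $w_k/50$. Hence

$$w_k/8\le\gamma_{k+1}-\gamma_k\le w_k.$$

Cut the strip between these two curves vertically at the multiples of $h_{k+1}$. Each piece has four vertices, or five if $h_{k+1}=2h_k$. In the first case draw a diagonal. In the second, join the middle vertex on $\gamma_k$ to both vertices on $\gamma_{k+1}$. The result is a conforming triangulation.

A triangle in strip $k$ has area at least $ch_kw_k$. On an interval of length $O(h_k)$, the function $\gamma$ differs from an affine function by $O(h_k^\alpha)=O(w_k)$. The triangle and those touching it therefore lie in a parallelogram of area $O(h_kw_k)$. By (2.1), the distortions are bounded. Moreover,

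$$\#T\lesssim\sum_k\big(h^{-1}+w_k^{-1/\alpha}\big)\lesssim h^{-2}+h^{-1}\log(1/w)+w^{-1/\alpha}\lesssim h^{-2}+w^{-1/\alpha}.$$

The graph of $\gamma$ lies within the two innermost strips. The first two strips on each side have total area $O(w)$ and contribute $O(w)$ to (5.1). Every other $\Omega_K$ lies on one side of the graph and has diameter $O(h)$, so the remaining terms total $O(h^{2s})$. The choices of $w$ and $h$ now give (ii). □

### 5.3. Proof of Theorem 2.4

Let $J$ be a power of two with $J\asymp n^{1/(2s'+d)}$. Keep the notation $\lambda,\mu$ from Section 5.2, and note that $\lambda+2/p-1=2s'$.

For the upper bound, put $\theta=\lambda/(2/p-1)>0$. Start from the cubes of side $1/J$, and split a cube $Q$ of side $h$ whenever $(Jh)^\theta\mu(Q)>1/J$. At most $CJ2^{-i\theta}$ cubes of side $2^{-i}/J$ are split, so there are $O(J)$ splits in all. Each adds at most one knot per axis. Thus a grid with $O(J^d)$ cells refines the terminal partition. By (5.2), its squared error is at most a multiple of

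$$\sum_Qh_Q^\lambda\mu(Q)^{2/p}\le J^{-2s'}\sum_Q\mu(Q)\lesssim J^{-2s'}.$$

For the lower bound, take a smooth nonzero $\phi$ with compact support in $(0,1)^d$. With $h=1/(2J)$, set

$$\eta(x)=c\,h^{s-(d-1)/p}\sum_{i=0}^{2J-1}\phi\big(x/h-(i,\dots,i)\big).$$

Its $W^j_p$ norm is $O(ch^{s-j})$ for each fixed integer $j\ge0$. By interpolation, $\|\eta\|_{W^s_p}\le1$ for small $c$.

If $N(G)>J^d$, the term $N(G)/n$ already has the required order. Otherwise some axis has fewer than $J$ interior knots. At least $J$ of the $2J$ diagonal cubes are then not cut by any knot on that axis. On each of them, an approximant is a single polynomial along almost every line parallel to that axis. The function $\phi$ has positive distance from such functions on the unit cube. Consequently

$$\rho_\otimes^2(G)\gtrsim Jh^dh^{2s-2(d-1)/p}\asymp J^{-2s'}.\qquad\square$$

## Appendix A. Proofs of lemmas in Section 3

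**Proof of Lemma 3.1.** Let $\phi$ be continuous and piecewise linear on $T$, equal to one at some vertices of $K$ and zero at all other vertices of $T$. It vanishes on simplices disjoint from $K$. On a simplex $L$ touching $K$, it agrees with an affine function $a$ satisfying $\|a\|_L\le1$, and hence $\|a\|_K\le\kappa_K$. Since $\mathcal U$ is convex, $\phi$ is $\kappa_K$-Lipschitz for $d_K$.

Taking $\phi$ to be the hat function at $v$ proves (i). Taking $\phi=1$ on $K$ shows that $K^+$ meets only simplices that touch $K$.

For (ii), fix $x\in L\in T$. If $x\in K^+$ and $\kappa_K\le R$, then $K$ touches $L$, so $\varrho(K,L)\le R$. Thus $K$ lies in the set where all barycentric coordinates of $L$ have absolute value at most $R$. That set has volume $O(R^d|L|)$. Exchanging $K$ and $L$ gives $|K|\gtrsim R^{-d}|L|$. There are therefore $O(R^{2d})$ such simplices $K$. Summing over dyadic values of $R$ gives

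$$\sum_K\kappa_K^{-(2d+1)}1_{K^+}(x)\le C,$$

and (ii) follows from the Cauchy–Schwarz inequality. □

**Proof of Lemma 3.2.** For simplices with ordered vertices, the definitions give

$$\varrho(K,K')\le1+\zeta(K,K'),\qquad1+\zeta(K,K'')\le\{1+\zeta(K,K')\}\{1+\zeta(K',K'')\}.\tag{A.1}$$

For $j\ge0$ put $\delta_j=\tau4^{-j}/3$. Fix a maximal collection $\mathcal N_j$ of ordered simplices in $\mathbb R^d$ whose mutual $\zeta$ values exceed $\delta_j$. For any simplex $L$ and $R\ge1$,

$$\#\{K\in\mathcal N_j:\varrho(K,L)\le R\}\le(CR^2/\delta_j)^{d(d+1)}.\tag{A.2}$$

Indeed, measure vertex tuples by the maximum of $d_L$ over the vertices. The tuples in question lie in a ball of radius $CR$ and are $\delta_j/R$-separated.

We now encode $T$. The graph joining simplices that share a facet is connected. Choose a rooted, ordered spanning tree of this graph, and order the vertices of each simplex. Record the abstract tree and, for each simplex $K$:

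- the integer $j_K=\lceil\log_2\kappa_K\rceil$;
- an element $\tilde K\in\mathcal N_{j_K}$ with $\zeta(K,\tilde K)\le\delta_{j_K}$;
- for each facet of $K$, the facet of $\mathcal U$ containing it, if any.

Since $\#T\le D$ and $\sum_K(j_K+1)\le2D$, the trees, integers and boundary labels have at most $e^{CD}$ possible values.

If $L$ is the parent of $K$, then $\varrho(\tilde K,\tilde L)\le4\cdot2^{j_K}$. By (A.2), there are at most $e^{C(j_K+1)}$ choices of $\tilde K$ given $\tilde L$. For the root $K_1$, multiplying distortions along paths in the tree gives

$$\|a\|_{K_1}\le\max_{\mathcal U}|a|\le e^D\|a\|_{K_1}$$

for affine $a$. Thus $\varrho(\tilde K_1,K_0)\le Ce^D$ for a fixed simplex $K_0\subset\mathcal U$, and (A.2) leaves $e^{CD}$ choices of $\tilde K_1$. Altogether there are at most $e^{CD}$ codes.

Suppose $T,T'$ have the same code. By (A.1), corresponding simplices satisfy $\zeta(K,K')\le\tau4^{-j_K}\le\tau\kappa_K^{-2}$. It remains to check that the vertex matchings are consistent.

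Let $v$ be a vertex of both $K$ and $L$, where $j=j_K\le j_L$. Let $v'$ and $v''$ be its counterparts in $K'$ and $L'$. Then

$$d_{K'}(v',v'')\le2\{d_K(v',v)+2^jd_L(v,v'')\}\le4\tau2^{-j}<1/\kappa_{K'}.$$

Lemma 3.1(i), applied to $T'$, gives $v'=v''$. The same argument with $T$ and $T'$ exchanged shows that the matching is a bijection. □

**Proof of Lemma 3.3.** We use the following form of the equivalence of polynomial norms. On a fixed box, the maximum absolute value of a polynomial of degree at most $m$ is bounded by a constant times its $L_2$ norm on any subset of volume at least $c$. This follows from compactness of the unit sphere of polynomials, because their zero sets are null.

Let $x\in K$ and $x'\in K'$ have the same barycentric coordinates in their respective simplices. Then $d_{K'}(x,x')\le\tau$. For small $\tau$, therefore, $K'$ contains the part of $K$ where all barycentric coordinates are at least $1/(2d+2)$. There $g'-g=p_K-q_K$. Working in the affine coordinates of $K$, we obtain

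$$\int_{K'}(p_K-q_K)^2\lesssim[p_K-q_K]_K^2\lesssim\int_K(g'-g)^2.\tag{A.3}$$

This bounds the first sum in the lemma.

Let $F=K\cap L$ be assigned to $K$, and suppose $t_F>0$. Let $Y_0$ be the set of $y$ for which all $d$ barycentric coordinates of $(y,0)$ in $F$ are at least $1/(2d)$. Define the sliver

$$S_F=\{(y,\beta):y\in Y_0,\ \beta\text{ lies strictly between }0\text{ and }a_F(y)\}.$$

A point of $S_F$ is within $C\tau\kappa_K^{-2}$ of $(y,0)$ in $d_K$. It is therefore within $C\tau$ of $(y,0)$ in each of $d_K,d_L,d_{K'},d_{L'}$, with $C$ depending only on $d$. For small $\tau$, its barycentric coordinates belonging to the vertices of $F$, or of $F'$, are positive in all four simplices.

Membership in these simplices is thus decided by the two hyperplanes alone. The point lies in $K\cap L'$ if $0<\beta<a_F(y)$, and in $L\cap K'$ if $a_F(y)<\beta<0$. In the two cases, respectively,

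$$g'-g=(p_L-q_L)-J_F,\qquad g'-g=(p_K-q_K)+J_F.$$

Together with (A.3), this gives

$$\int_{S_F}J_F^2\lesssim\int_{K\cup L}(g'-g)^2.\tag{A.4}$$

Now divide the coordinate $\beta$ by $t_F$. The sliver becomes a subset of $Y\times[-1,1]$ of volume $\int_{Y_0}|a_F|/t_F\ge c$. The equivalence of norms yields

$$\omega_F(t_F)\lesssim\int_{S_F}J_F^2.$$

Sum (A.4) over $F$. Each simplex is counted at most $d+1$ times, and the lemma follows. □

**Proof of Lemma 3.4.** Each vertex of $K^u$ is within $\tau$ of the corresponding vertex of $K$ in $d_K$. So $K^u$ is nondegenerate for every $u$. By continuity, if $F=K\cap L$ is an interior facet, then $K^u$ and $L^u$ remain on opposite sides of $F^u$. Boundary facets remain in $\partial\mathcal U$.

Discard $\partial\mathcal U$, the hyperplanes of the facets of $T^0$ and $T^1$, and the sets swept out by the faces of dimension at most $d-2$. These are all null sets. Fix any remaining $x$.

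For each facet $F$, the determinant that vanishes exactly when $x$ lies in the hyperplane of $F^u$ is a polynomial in $u$ of degree at most $d$. It is nonzero at $u=0$. Thus $x\in F^u$ for at most $d$ values of $u$.

The function $u\mapsto\sum_Kq_K(x)1_{K^u}(x)$ can change only at these values. At such a value, each simplex with $x$ on its boundary has $x$ in the relative interior of exactly one facet, which is an interior facet. These simplices therefore fall into pairs $K,L$ that share a facet $F$. For each pair, $1_{K^u}(x)+1_{L^u}(x)=1$ immediately before and after that value of $u$. Its contribution changes by $0$ or $\pm J_F(x)$. Adding the changes proves the lemma. □
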